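# HITTING TIMES AGAINST A DIFFUSION DRIFT: FREQUENCY MODULATION AND THE SMOOTHNESS THRESHOLD 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genon-Catalot, Larédo and Nussbaum showed that the level hitting times of a small noise diffusion with positive Lipschitz drift are asymptotically sufficient and admit a white noise approximation. We determine what remains of this for a negative drift. Our diffusion has noise level $\varepsilon$, an unknown drift $-f\le -m<0$ of Hölder smoothness $\beta\ge1$ on $[0,1]$, a known drift on $[-1,0)$, and a reflecting barrier at $-1$. Its hitting time process is not asymptotically sufficient, and is asymptotically equivalent to a marked Poisson process. For $\beta>3/2$ it is also asymptotically equivalent to a signal in white noise whose frequency is modulated by $f$. For $1\le\beta\le3/2$ this approximation fails, as does every white noise model whose signal is a linear image of a pointwise function of $f$ and its primitive. On the Lipschitz class we find the exact asymptotic minimax risk for sup-norm loss, from all hitting times or from those of $n\ge\varepsilon^{-1-\gamma}$ equidistant levels, $\gamma>0$. The best rate is $(\varepsilon^6\log\varepsilon^{-2})^{1/5}$, and such a grid attains the best constant if and only if $n\varepsilon^2\to\infty$.

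*Key words and phrases.* Deficiency distance, diffusion process, records, frequency modulation, asymptotic nonequivalence, asymptotic minimax constant.

## 1. Introduction

A one-dimensional dynamical system under weak noise can reach a new level by following its drift or by fluctuating against it. The first case is described by

$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0, \tag{1.1}$$

with $f\ge m>0$. Let $T_a$ be the first hitting time of level $a$. Observing $(T_a)_{0\le a\le1}$ amounts to observing the running maximum, or record process, up to time $T_1$.

Genon-Catalot, Larédo and Nussbaum (2002), cited below as GLN, studied (1.1) up to time $T_1$ for Lipschitz $f$ and $\varepsilon\to0$. They proved that the times $T_{i/n}$ are asymptotically sufficient when $n\varepsilon\to\infty$. They also proved asymptotic equivalence to a Poisson process of intensity $\varepsilon^{-2}f$ and to

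$$dZ_a=f^{1/2}(a)\,da+\frac\varepsilon2\,dW_a,\qquad 0\le a\le1. \tag{1.2}$$

From this they obtained the exact sup-norm minimax risk, whose order is $(\varepsilon^2\log\varepsilon^{-2})^{1/3}$.

An intensity cannot be negative, but a drift can, and hitting times have independent increments for either sign. One may therefore ask how far these results depend on positivity. We consider

$$dY_t=-f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0, \tag{1.3}$$

again with $f\ge m$, and with reflection at $-1$ to keep the hitting times finite.

Now a record is occasionally followed by a fall to the barrier and an exponentially long wait. Put $F(a)=\int_0^af$. The levels at which falls occur are nearly Poisson with intensity $2\varepsilon^{-2}f$, and the logarithm of each wait measures $2\varepsilon^{-2}F(a)$, up to a known constant, with an error of order one. This marked Poisson process is asymptotically equivalent to the records (Theorem 1). The records are far from sufficient (Corollary 1).

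The counterpart of (1.2) turns out to be

$$dZ_a=f^{1/2}(a)\cos\big(2\varepsilon^{-2}F(a)\big)\,da+\frac\varepsilon2\,dW_a,\qquad 0\le a\le1. \tag{1.4}$$

Thus reversing the drift multiplies the signal by a carrier with instantaneous frequency $2\varepsilon^{-2}f(a)$. Over Hölder classes of order $\beta\ge1$, the records are asymptotically equivalent to (1.4) if and only if $\beta>3/2$ (Theorems 2 and 3). The lower bound covers a large family of other Gaussian models, and it applies to the Lipschitz class of GLN.

On that class we compute the sup-norm minimax risk directly (Theorem 4). Up to logarithms, the rate improves from $\varepsilon^{2/3}$ to $\varepsilon^{6/5}$. Among the grids considered, the condition $n\varepsilon\to\infty$ for full efficiency must be replaced by $n\varepsilon^2\to\infty$ (Corollary 2).

Other equivalence results for diffusions concern complete recurrent paths (Delattre and Hoffmann (2002), Dalalyan and Reiß (2006)) or sampling in time (Genon-Catalot and Larédo (2014), Mariucci (2014)). For densities and intensities the smoothness threshold is $1/2$ (Nussbaum (1996), Brown and Zhang (1998)). Ray and Schmidt-Hieber (2018, 2019) obtained sharp rates for those models and determined how small the intensity may become. The regression theorem of Grama and Nussbaum (1998), used in GLN, does not apply here: our design depends on $f$, and our regression function ranges over a ball whose radius is of the order of the sample size.

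Exponential limit laws for escape times are classical (Day (1983)); see Kolb and Liesenfeld (2018) for Poisson limits of high excursions. Bal and Chou (2004) and Keidar, Reuveni and Sokolov (2026) recover coefficients from exactly known passage time laws or means. The closest statistical work we know is that of Newton and Vega Coso (2026), who find sup-norm rates from many independent exit experiments at a fixed noise level. We know of no earlier equivalence theorem or minimax result for the records of a single path of (1.3).

Several of our methods are borrowed. Localization and the coupling of likelihoods on short intervals follow Nussbaum (1996) and Grama and Nussbaum (1998). Adding up small differences of Bayes risks over a hypercube is the method of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The minimax argument follows Korostelev (1993) and Donoho (1994).

Section 2 defines the experiments and states the results. Section 3 reduces the hitting times to a regression, and Sections 4 and 5 give the Poisson and Gaussian approximations. Section 6 proves the lower bound for the $\Delta$-distance, and Section 7 treats the minimax risk.

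## 2. Notations and main results

### 2.1. Definition of the experiments

Fix $0<m<K$ and $\beta\ge1$, and let $l$ be the largest integer strictly below $\beta$. The parameter set $\mathcal F$ consists of the $l$ times differentiable functions on $[0,1]$ such that

- (C1) $f\ge m$;
- (C2) $|f^{(j)}(0)|\le K$ for $0\le j\le l$, and $|f^{(l)}(x)-f^{(l)}(y)|\le K|x-y|^{\beta-l}$.

For $\beta=1$ this is the class of GLN restricted to $[0,1]$. Extend $f$ by $m$ on $[-1,0)$ and by $f(1)$ on $(1,\infty)$. Let $Y$ solve (1.3) with instantaneous reflection at $-1$.

We consider the following experiments, all indexed by $\mathcal F$.

- $\mathcal E_0^\varepsilon$: the path $(Y_t,\ t\le T_1)$ is observed.
- $\mathcal R^{n,\varepsilon}$: the times $T_{i/n}$, $1\le i\le n$, are observed.
- $\mathcal R^\varepsilon=\mathcal R^{\infty,\varepsilon}$: all times $T_a$, $0\le a\le1$, are observed.
- $\mathcal Z^\varepsilon$: the process (1.4) is observed.
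- $\mathcal P^\varepsilon$: the points $a_j$ of a Poisson process on $[0,1]$ with intensity $2\varepsilon^{-2}f$ are observed, together with marks
$$s_j=2\varepsilon^{-2}F(a_j)+\log E_j .$$

Throughout, the $E_j$ are independent standard exponential variables, independent of the design $(a_j)$.

In a *Gaussian shift* one observes a signal $\Phi_\varepsilon(f)$ in standard white noise on a separable Hilbert space. We call the shift *additive* if

$$\Phi_\varepsilon\Big(f+\sum_ih_i\Big)-\Phi_\varepsilon(f)=\sum_i\big(\Phi_\varepsilon(f+h_i)-\Phi_\varepsilon(f)\big)$$

whenever finitely many $h_i$ have integral zero and are supported in disjoint intervals, and all arguments lie in $\mathcal F$. Affine signals are additive. So are all signals $a\mapsto\phi_\varepsilon(a,F(a),f(a))$, with scalar or Hilbert space valued $\phi_\varepsilon$, and their linear images. Both (1.2) and (1.4) are examples.

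**Remark 1.** A barrier at $-1$ would not affect the results of GLN, since (1.1) reaches it with probability at most $\exp(-2m\varepsilon^{-2})$. In our model, the known drift on $[-1,0)$ fixes the origin of the marks and the phase of the carrier.

### 2.2. Statement of results

All limits are taken as $\varepsilon\to0$. The deficiency $\delta$ and the distance $\Delta$ are normalized to lie in $[0,1]$; see Section 2.3.

**Theorem 1.** *For every $\beta\ge1$, $\Delta(\mathcal R^\varepsilon,\mathcal P^\varepsilon)\to0$.*

**Corollary 1.** *For every $\beta\ge1$, $\delta(\mathcal R^\varepsilon,\mathcal E_0^\varepsilon)\to1$. In particular, no family of the times $T_a$, $0\le a\le1$, is asymptotically sufficient.*

The next two results locate the threshold for the Gaussian approximation.

**Theorem 2.** *If $\beta>3/2$, then $\Delta(\mathcal R^\varepsilon,\mathcal Z^\varepsilon)\to0$.*

**Theorem 3.** *If $1\le\beta\le3/2$, then every family $\mathcal G^\varepsilon$ of additive Gaussian shifts satisfies*
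$$\liminf\Delta(\mathcal R^\varepsilon,\mathcal G^\varepsilon)>0 .$$
*If $\beta<3/2$, this lower limit is at least $1/2$.*

For estimation we allow $n=n_\varepsilon\in\mathbb N\cup\{\infty\}$, subject to

$$n\ge\varepsilon^{-1-\gamma}\quad\text{for a fixed }\gamma\in(0,1]. \tag{2.1}$$

Define

$$\nu=n\big(1-e^{-2m/(n\varepsilon^2)}\big),\qquad \psi_{n,\varepsilon}=\Big(\frac{\varepsilon^4}{\nu}\log\frac{\nu}{\varepsilon^4}\Big)^{1/5},$$

with $\nu=2m\varepsilon^{-2}$ when $n=\infty$, and let

$$A=\sup\big\{G'(0):\ \|G\|_{L^2(\mathbb R)}\le1,\ \|G''\|_\infty\le1\big\}. \tag{2.2}$$

**Theorem 4.** *Let $\beta=1$ and assume (2.1). For every bounded, continuous, nondecreasing $w$ with $w(0)=0$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,w\big(\psi_{n,\varepsilon}^{-1}\|\hat f-f\|_\infty\big)\longrightarrow w\big(A\,(K^3/10)^{1/5}\big),$$
*where the norm is taken on $[0,1]$ and the infimum is over all estimators in $\mathcal R^{n,\varepsilon}$.*

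Substituting the value of $\nu$ gives the following.

**Corollary 2.** *For $\beta=1$, the minimax error from all records, in the sense of Theorem 4, is*
$$A\Big(\frac{3K^3}{20m}\Big)^{1/5}(\varepsilon^6\log\varepsilon^{-2})^{1/5}.$$
*A grid satisfying (2.1) attains it if and only if $n\varepsilon^2\to\infty$. If $2m/(n\varepsilon^2)\to t\in(0,\infty)$, the error is larger by the factor $(t/(1-e^{-t}))^{1/5}$.*

**Remark 2.** Theorem 3 makes no assertion about Gaussian shifts that are not additive. Drifts that change sign on $[0,1]$ are not treated.

### 2.3. The Le Cam deficiency distance

Put $\|P-Q\|=\sup_B|P(B)-Q(B)|$. For $\mathcal E=\{P_f\}$ and $\mathcal G=\{Q_f\}$, the deficiency $\delta(\mathcal E,\mathcal G)$ is the infimum of $\sup_f\|\Gamma P_f-Q_f\|$ over Markov kernels $\Gamma$. The distance $\Delta$ is the larger of the two deficiencies. We use three standard facts; see Le Cam and Yang (2000), Nussbaum (1996) and Reiss (1993).

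*Property 1.* The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ bounds $\|P-Q\|^2$ and is subadditive over independent components. For Poisson processes with intensities $\lambda_1,\lambda_2$ it is at most $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$.

*Property 2.* Suppose that the likelihood ratio processes of two experiments, relative to a dominating parameter $f_0$, have versions $(\Lambda_f)$ and $(\Lambda_f^*)$ on one probability space. Then $\Delta^2\le\sup_fE(\sqrt{\Lambda_f}-\sqrt{\Lambda_f^*})^2$.

For the third fact, let neighbourhoods $\mathcal F(f_0)\subset\mathcal F$ be given, depending on $\varepsilon$. A *pilot* is a countably valued estimator $\hat f\in\mathcal F$ with $\sup_fP_f(f\notin\mathcal F(\hat f))\to0$. Two experiments are *locally equivalent* if their $\Delta$-distance on $\mathcal F(f_0)$ tends to zero uniformly in $f_0$.

*Property 3.* If $\mathcal E$ has a pilot and $\mathcal B,\mathcal C$ are locally equivalent, then $\Delta(\mathcal E\otimes\mathcal B,\mathcal E\otimes\mathcal C)\to0$. If $\mathcal B$ and $\mathcal C$ also have pilots, then $\Delta(\mathcal B\otimes\mathcal B,\mathcal C\otimes\mathcal C)\to0$.

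For the first assertion, apply to the second factor the kernel belonging to $\hat f$. For the second, pass through $\mathcal B\otimes\mathcal C$.

Below, $N=2\varepsilon^{-2}$ and $L=\log N$. The letters $c,C$ denote positive constants depending only on $\beta,K,m,\gamma$. Estimates hold for small $\varepsilon$, uniformly in $f,f_0\in\mathcal F$.

## 3. An accompanying regression experiment

Put $u(x)=u_f(x)=N\int_0^xf$. The scale function and speed measure of $Y$ are

$$S(x)=\int_{-1}^xe^{u(y)}\,dy,\qquad M(dx)=Ne^{-u(x)}\,dx .$$

Let $v=\log S$, $g=v'/N$ and $\kappa=M([-1,0])=(e^{Nm}-1)/m$. Then $v=u-\log(Ng)$ and $S\,dM=dx/g$. For two parameters $f,f_0$ we always write

$$h=f-f_0,\qquad \theta=u_f-u_{f_0},\qquad\text{so that }\theta'=Nh .$$

**Lemma 1.** *We have $g\ge m$ on $(-1,1]$. On $[0,1]$,*
$$g\le C,\qquad |g-f|(x)\le C(N^{-1}+e^{-Nmx}),\qquad |g_f-g_{f_0}|+|v_f-v_{f_0}-\theta|\le C\|h\|_\infty .$$

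*Proof.* The function $y=1/g$ solves $y'=N(1-fy)$ with $y(-1)=0$. Hence $y\le1/m$. Since $y(0)=(1-e^{-Nm})/m$, we also have $y\ge c$ on $[0,1]$. Now integrate the linear equations
$$(y-1/f)'=-Nf\,(y-1/f)-(1/f)',\qquad (y_f-y_{f_0})'=-Nf\,(y_f-y_{f_0})-Nhy_{f_0}$$
from $0$, where $y_f=y_{f_0}$. This gives the bounds on $g$, and $v=u-\log(Ng)$ gives the bound on $v$. □

Let $\tilde Y$ be the Doob transform of $Y$ by $S$, started at $0$. It has noise level $\varepsilon$ and drift $-f+2g$. Write $\tilde T_a$ for its hitting times, and $\tilde{\mathcal R}$ for the experiment in which they are observed for $0\le a\le1$. Let $\mathrm{Exp}(\tau)$ be the exponential law with mean $\tau$.

**Lemma 2.** *We have $E\tilde T_1\le2/m$. For $0\le a<b\le1$ and $p=1-S(a)/S(b)$,*
$$\big\|\mathcal L(T_b-T_a)-(1-p)\mathcal L(\tilde T_b-\tilde T_a)-p\,\mathrm{Exp}(\kappa S(b))\big\|\le Cp\,Ne^{-Nm}.$$

*Proof.* Started at $a$, the diffusion reaches $b$ before $-1$ with probability $1-p$. Conditionally on this event it moves as $\tilde Y$.

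The Green function of $(-1,b)$ is $G(a,x)=S(a\wedge x)(S(b)-S(a\vee x))/S(b)$. Conditionally on the exit point, the mean exit time is
$$\int G(a,x)\frac{\phi(x)}{\phi(a)}\,M(dx),\qquad \phi=S\ \text{ or }\ \phi=S(b)-S .$$
In both cases the integrand is at most $S(x)$, and $\int_{-1}^bS\,dM\le2/m$ by Lemma 1. This bounds $E\tilde T_1$, and also the mean duration of a fall to $-1$.

By Kent (1980), the passage time from the reflecting endpoint $-1$ to $b$ is a sum of independent exponential variables. Their rates $\lambda_0<\lambda_1<\cdots$ are the eigenvalues of minus the generator, with a Neumann condition at $-1$ and a Dirichlet condition at $b$.

Let $\lambda_0^D<\lambda_1^D<\cdots$ be the eigenvalues with Dirichlet conditions at both ends. The min-max principle gives $\lambda_{j+1}\ge\lambda_j^D$, so
$$\sum_{j\ge1}\lambda_j^{-1}\le\sum_{j\ge0}(\lambda_j^D)^{-1}=\int G(x,x)\,M(dx)\le2/m .$$
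Conditionally on a fall, $T_b-T_a$ is therefore distributed as an $\mathrm{Exp}(1/\lambda_0)$ variable plus an independent nonnegative variable of mean at most $4/m$. A shift by $t$ changes $\mathrm{Exp}(1/\lambda_0)$ by at most $\lambda_0t$ in total variation.

Finally,
$$\sum_{j\ge0}\lambda_j^{-1}=\int_{-1}^b(S(b)-S)\,dM=S(b)(\kappa+O(1))+O(1),$$
and $\kappa S(b)\ge ce^{Nm}/N$. Thus $1/\lambda_0=\kappa S(b)(1+O(Ne^{-Nm}))$, and the lemma follows. □

Define a regression experiment $\mathcal A^n$ with observations

$$(a_j,s_j),\qquad s_j=v_f(a_j)+\log E_j .$$

For $n=\infty$ the design is Poisson on $[0,1]$ with intensity $v'=Ng$. For finite $n$ it consists of the right endpoints of those cells $((i-1)/n,i/n]$ that contain a point of this Poisson process. The level $i/n$ is thus included, independently of the others, with probability

$$p_i=1-\frac{S((i-1)/n)}{S(i/n)}\ge\frac\nu n .$$

**Lemma 3.** *For all $n\le\infty$,*
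$$\delta(\mathcal A^n\otimes\tilde{\mathcal R},\mathcal R^{n,\varepsilon})+\delta(\mathcal R^{n,\varepsilon},\mathcal A^n)\le Ce^{-cN}.$$

*Proof.* From $\mathcal A^n\otimes\tilde{\mathcal R}$ form
$$T_a^*=\tilde T_a+\kappa\sum_{a_j\le a}e^{s_j}.$$
The increment of the second term over a grid cell $(a,b]$ is zero with probability $1-p$, and otherwise has law $\mathrm{Exp}(\kappa S(b))$. For finite $n$ this holds by definition. For $n=\infty$ it holds for every interval, because the Laplace transform is
$$\exp\Big(-\int_a^b\frac{t\kappa S'}{1+t\kappa S}\Big)=1-p+\frac p{1+t\kappa S(b)} .$$

Both $T$ and $T^*$ have independent increments, and $\sum p_i\le v(1)-v(0)\le CN$. By Lemma 2 and the shift estimate, their laws on the grid differ by at most $CN^2e^{-Nm}$. For $n=\infty$ this bound holds on every grid. It therefore holds on the $\sigma$-field generated by all rational levels, which determine $T$. This bounds the first deficiency.

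Outside an event of probability $Ce^{-cN}$, we have $\tilde T_1<e^{Nm/2}<\kappa e^{s_j}$ for all $j$. The increments of $T^*$ exceeding $e^{Nm/2}$ then reveal the design; for $n=\infty$ use jumps in place of increments. For $n=\infty$ their sizes are almost surely the $\kappa e^{s_j}$. For finite $n$ the sizes also contain increments of $\tilde T$, which change their joint law by at most $Ce^{-cN}$, again by the shift estimate. Applying this rule to $T$ bounds the second deficiency. □

## 4. Poisson approximation

Assume (2.1). In the proofs of Theorems 1–3 we take $n=\infty$, so that $\nu=mN$. Set

$$k=\big\lceil(N^2\nu)^{1/(2\beta+3)}\big\rceil,\qquad \rho=(k/\nu)^{1/2}\asymp Nk^{-\beta-1},\qquad r=\rho L^2 .$$

Divide $[0,1]$ into $k$ equal intervals, called *blocks*. Define

$$\|\theta\|_*=\|\theta\|_\infty+k^{-1}\|\theta'\|_\infty,\qquad \mathcal F(f_0)=\{f\in\mathcal F:\|\theta\|_*\le r\}.$$

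We have $k\le2(N^2\nu)^{1/5}$ and $cN^{(1+\gamma)/2}\le\nu\le mN$. It follows that, on $\mathcal F(f_0)$,

$$r+\frac kN\le N^{-c},\qquad N\|h\|_\infty^2\le\frac{k^3L^4}{N\nu}\le N^{-c}. \tag{4.1}$$

**Lemma 4.** *If every block contains a point where $|\theta|\le t$, then $\|\theta\|_*\le C(t+\rho)$.*

*Proof.* On $2l+3$ consecutive blocks, a Taylor polynomial $P$ of $\theta$ of degree $l+1$ satisfies $|\theta-P|+k^{-1}|\theta'-P'|\le C\rho$. Alternate blocks supply $l+2$ points, at least $1/k$ apart, where $|P|\le t+C\rho$. Lagrange interpolation gives $|P|+k^{-1}|P'|\le C(t+\rho)$ on these blocks. □

Let $\mathcal A'$ and $\mathcal P'$ be $\mathcal A^\infty$ and $\mathcal P^\varepsilon$ with the design intensity halved. By thinning and superposition, $\mathcal A^\infty$ is exactly equivalent to $\mathcal A'\otimes\mathcal A'$, and $\mathcal P^\varepsilon$ to $\mathcal P'\otimes\mathcal P'$.

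**Lemma 5.** *Each of $\mathcal A^n,\mathcal A',\mathcal P^\varepsilon,\mathcal P'$ has a pilot. Each is locally equivalent to observing*
$$(a_j,\ \theta(a_j)+\log E_j), \tag{4.2}$$
*where the design has the law it has under $f_0$ in that experiment.*

*Proof.* Let $z_f$ be the regression function, $u_f$ or $v_f$. With probability tending to one, every block contains at least $c\nu/k$ design points. By Bernstein's inequality, with probability tending to one all block averages of
$$s_j-z_f(a_j)-E\log E_1$$
are then smaller than $\rho L$ in absolute value.

Let $\hat f$ be the first member of a fixed dense sequence in $\mathcal F$ whose residuals have this property. On the above event it exists by continuity; if none exists, use a fixed function. Take $f_0=\hat f$. By the intermediate value theorem, every block contains a point where $|z_f-z_{f_0}|\le2\rho L$. Lemmas 1 and 4 give
$$\|\theta\|_*\le C\big(\rho L+kN^{-1}\|\theta\|_*\big).$$
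Hence $\|\theta\|_*\le C\rho L\le r$, and $\hat f$ is a pilot.

For the second assertion, subtract $z_{f_0}(a_j)$ from the marks. Then replace the design law by its law under $f_0$, and $z_f-z_{f_0}$ by $\theta$. The expected number of points is $O(N)$. By Property 1 and Lemma 1, each replacement has squared Hellinger cost at most $CN\|h\|_\infty^2$, which tends to zero by (4.1). □

**Proposition 1.** *Under (2.1), $\Delta(\mathcal R^{n,\varepsilon},\mathcal A^n)\to0$.*

*Proof.* The drifts of $\tilde Y$ under $f$ and $f_0$ agree on $(-1,0)$ and differ by at most $C\|h\|_\infty$ on $[0,1]$. By Girsanov's formula and $E\tilde T_1\le2/m$, the Kullback divergence between the stopped paths is at most $CN\|h\|_\infty^2$. Thus $\tilde{\mathcal R}$ is locally equivalent to the experiment with no observations. Property 3 gives $\Delta(\mathcal A^n\otimes\tilde{\mathcal R},\mathcal A^n)\to0$. Now apply Lemma 3. □

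**Proof of Theorem 1.** By Proposition 1, Lemma 5 and Property 3, it suffices to compare (4.2) for the design intensities $Nf_0/2$ and $Ng_{f_0}/2$.

Split each experiment into a common part, with intensity $N\min(f_0,g_{f_0})/2$, and an independent remainder. Lemma 1 gives $N\int_0^1|f_0-g_{f_0}|\le C$, so the remainders have a bounded expected number of points. Their laws are therefore within $Cr$ of their laws for $\theta=0$. Hence $\mathcal A'$ and $\mathcal P'$ are locally equivalent. □

**Proof of Corollary 1.** Fix an integer $q$ and consider the constant functions $f_i=(m+K)/2+iN^{-2}$, $1\le i\le q$. Their squared Hellinger distances in $\mathcal P^\varepsilon$ are $O(q^2/N)$. By Theorem 1, no rule based on the records identifies $i$ with average probability above $1/q+o(1)$.

From $1/2$, the path reaches $1$ before $0$ with probability at most $e^{-Nm/2}$. With probability tending to one, it thus completes its first $\lceil N^6\rceil$ descents from $1/2$ to $0$ before $T_1$. The durations of the descents are independent inverse Gaussian variables with mean $1/(2f_i)$ and bounded variance. Their average determines $f_i$ up to $O_P(N^{-3})$, and so identifies $i$. Hence $\liminf\delta(\mathcal R^\varepsilon,\mathcal E_0^\varepsilon)\ge1-1/q$ for every $q$. □

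## 5. Frequency modulation and white noise

Let $\mathcal Z'$ be the Gaussian shift on $L^2[0,1]$ with signal $\sigma_f=(Nf)^{1/2}\cos u_f$. By sufficiency, $\mathcal Z^\varepsilon$ is exactly equivalent to $\mathcal Z'\otimes\mathcal Z'$. We first show that the phase can be recovered.

**Lemma 6.** *The experiment $\mathcal Z'$ has a pilot.*

*Proof.* For a block $I$, group the parameters by the values of $u_f,\dots,u_f^{(l+1)}$ at its left endpoint, rounded to multiples of $1/N$. There are at most $N^C$ groups. Within a group, $|\theta|+k^{-1}|\theta'|\le C\rho$ on $I$, so the signals differ by at most $C$ in $L^2(I)$.

Choose one signal from each group, and let $\hat\sigma_I$ maximize the likelihood on $I$ among them. The Gaussian tail bound gives $\|\hat\sigma_I-\sigma_f\|_{L^2(I)}\le L$ for all $I$, except with probability $N^Ce^{-cL^2}$. For each of the finitely many values of $(\hat\sigma_I)$, let $\hat f$ be a parameter satisfying all these inequalities, or a fixed parameter if there is none. It remains to show that
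$$\max_I\|\sigma_f-\sigma_{f_0}\|_{L^2(I)}\le2L\quad\Longrightarrow\quad\|\theta\|_*\le r .$$

The function $N^{-1}(\sigma_f-\sigma_{f_0})^2$ equals $\frac12(f+f_0)-(ff_0)^{1/2}\cos\theta$ plus three oscillating terms. These have phases $2u_f$, $2u_{f_0}$ and $u_f+u_{f_0}$, and each integrates by parts to $O(1/N)$. Therefore
$$k\int_I(1-\cos\theta)\le C\rho^2L^2 .$$
The same bound holds for the Taylor polynomial of $\theta$ on $I$, which is within $C\rho$ of $\theta$.

Every real polynomial $P$ of degree at most $l+1$ satisfies
$$\int_0^1(1-\cos P)\ge c\min\Big(1,\ \min_{j\in\mathbb Z}\|P-2\pi j\|_\infty^2\Big).$$
To see this, assume $|P(0)|\le\pi$. For $\|P\|_\infty\le1$, use the equivalence of norms. As $\|P\|_\infty\to\infty$, the integral tends to $1$ by van der Corput's lemma. On the remaining compact set it is continuous and positive.

After rescaling, we obtain integers $j_I$ with $\sup_I|\theta-2\pi j_I|\le C\rho L$. Since $\theta$ is continuous and $\theta(0)=0$, all $j_I$ vanish. Lemma 4 completes the proof. □

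**Proof of Theorem 2.** By Theorem 1, Lemmas 5 and 6 and Property 3, it suffices to prove that $\mathcal P'$ and $\mathcal Z'$ are locally equivalent. We use $\beta>3/2$ only through the bound $k^2/N\le N^{-c}$.

On $\mathcal F(f_0)$,
$$\big\|\sigma_f-\sigma_{f_0}+(Nf_0)^{1/2}\theta\sin u_{f_0}\big\|_2^2\le CN(\|h\|_\infty^2+r^4)\to0,$$
because $Nr^4\le Ck^2L^8/N$. We may thus replace $\mathcal Z'$ by the shift with signal $-(Nf_0)^{1/2}\theta\sin u_{f_0}$. We compare this shift with (4.2) for the design intensity $Nf_0/2$.

Divide $[0,1]$ into $q=\lceil kL^4\rceil$ equal intervals. Both experiments are products over these intervals. On one of them, $J=(a_*,a^*]$, put
$$x(a)=\frac N2\int_{a_*}^af_0,\qquad V(a)=N\int_{a_*}^af_0\sin^2u_{f_0},$$
$$X(a)=\sum_{a_*<a_j\le a}(E_j-1),\qquad \Xi(a)=\#\{j:a_*<a_j\le a\}-x(a).$$
Since $u_{f_0}'=Nf_0$, we have $|V-x|\le1/2$. Moreover $x(a^*)\le Cr^{-2}$ and $\sup_J|\theta|+\int_J|\theta'|\le2r$. Under $f_0$ the two log-likelihood ratios on $J$ are
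$$\log\Lambda=\int_J(1-e^{-\theta})\,dX-\int_J(\theta-1+e^{-\theta})\,(d\Xi+dx),$$
$$\log\Lambda^*=\int_J\theta\,d(B\circ V)-\frac12\int_J\theta^2\,dV,$$
where $B$ is a standard Brownian motion.

On the time scale $x$, the process $X$ is centred compound Poisson with unit variance. We use the theorem of Komlós, Major and Tusnády (1976). It couples the first $j$ partial sums of standardized i.i.d. variables, having exponential moments near zero, with a Brownian motion so that the maximal error exceeds $C\log j+t$ with probability at most $Ce^{-ct}$.

Apply this to the unit increments of $X$, and realize the marked process from its conditional law given those increments. The construction does not depend on $f$. Oscillations of $X$ and $B$ over unit intervals have exponential tails. Together with the exponential maximal inequality, this gives
$$\sup_J|X-B\circ V|\le L^2,\qquad \sup_J(|X|+|\Xi|)\le L/r, \tag{5.1}$$
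except with probability $Ce^{-cL^2}$.

The functions $1-e^{-\theta}-\theta$ and $\theta^2$ have supremum and variation $O(r^2)$ on $J$. Also $\theta-1+e^{-\theta}=\theta^2/2+O(r^3)$. On the event (5.1), integration by parts therefore yields
$$|\log\Lambda-\log\Lambda^*|\le C\big(rL^2+rL+r^3x(a^*)+r^2\big)\le CrL^2 .$$

Both likelihood ratios have second moment at most $\exp(Cr^2(x(a^*)+1))\le C$. On (5.1) use the inequality $(\sqrt s-\sqrt t)^2\le(s+t)\log^2(s/t)$, and on its complement use Cauchy–Schwarz. This gives
$$E(\sqrt\Lambda-\sqrt{\Lambda^*})^2\le Cr^2L^4 .$$
Perform the couplings independently on the $q$ intervals. By Properties 1 and 2, the squared local distance is at most $Cqr^2L^4\le Ck^2L^{12}/N\to0$. □

## 6. A lower bound for the Δ-distance

An additive Gaussian shift is symmetric under reversal of a suitable hypercube. We show that the skewness of the marks prevents the records from having this symmetry.

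**Proof of Theorem 3.** *Step 1: the hypercube.* Let $f_0\equiv\mu=(m+K)/2$. Fix a smooth function $\varphi\ge0$, not identically zero, with support in $(0,1)$. For $\omega\in\{0,1\}^k$ put
$$\theta_\omega(a)=\rho\sum_{i=1}^k\omega_i\,\varphi(ka-i+1),\qquad f_\omega=\mu+\theta_\omega'/N .$$
Since $\rho k/N\asymp k^{-\beta}$, all $f_\omega$ lie in $\mathcal F(f_0)$ once $\varphi$ is multiplied by a small fixed constant.

By Theorem 1 and Lemma 5, the records on this cube are asymptotically equivalent to a product experiment $\mathcal K=\{\bigotimes_iP_{\omega_i}\}$. Under $P_j$ one observes a Poisson design of intensity $(\mu/m)\rho^{-2}$ on $[0,1]$, with marks $j\rho\varphi+\log E$. Let $\bar{\mathcal K}=\{\bigotimes_iP_{1-\omega_i}\}$.

An additive signal is affine in $\omega$. Reflecting the observation about the centre of the cube of signals exchanges $\omega$ and $1-\omega$. Hence
$$\Delta(\mathcal K,\bar{\mathcal K})\le2\Delta(\mathcal R^\varepsilon,\mathcal G^\varepsilon)+o(1). \tag{6.1}$$

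*Step 2: asymmetry of one block.* Let $\Lambda=dP_1/dP_0$ and $\Psi(s)=E_0\Lambda^s$. For fixed real $s$, the exponential formula for Poisson processes gives
$$\begin{aligned}\log\Psi(s)&=\frac\mu{m\rho^2}\int_0^1\Big(\frac1{(1-s)e^{s\rho\varphi}+se^{-(1-s)\rho\varphi}}-1\Big)\\&=-\frac\mu m\,s(1-s)\Big(\frac12\int\varphi^2+\frac{2s-1}6\,\rho\int\varphi^3\Big)+O(\rho^2).\end{aligned}$$
Thus every fixed moment of $\Lambda$, positive or negative, stays bounded. Moreover
$$\zeta_\varepsilon:=\sqrt k\,\big(\Psi(\tfrac14)-\Psi(\tfrac34)\big)\asymp\sqrt k\,\rho\asymp N^{(3-2\beta)/(4\beta+6)}. \tag{6.2}$$

*Step 3: a decision problem.* Give $\omega$ the uniform prior. A decision is a vector of positive numbers $d_i$. Define
$$\ell(0,d)=\tfrac32d^{1/4},\qquad \ell(1,d)=\tfrac12d^{-3/4},\qquad Q=k^{-1/2}\sum_{i=1}^k\big(\ell(\omega_i,d_i)-\Psi(\tfrac14)\big).$$
We claim that every randomized rule in $\mathcal K$ satisfies
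$$Ee^{-tQ}\le e^{Ct^2}\qquad\text{for all }t>0. \tag{6.3}$$

In one block the posterior probabilities are $\pi_0=1/(1+\Lambda)$ and $\pi_1=\Lambda/(1+\Lambda)$. By the inequality between arithmetic and geometric means, the posterior mean loss of any $d$ is at least
$$R=2\Lambda^{1/4}/(1+\Lambda).$$
The truncated loss $\min(\ell(j,d),R/\pi_j)$ still has posterior mean at least $R$. Its posterior second moment is at most $R^2(\pi_0^{-1}+\pi_1^{-1})=4\Lambda^{-1/2}$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, it follows that
$$\sum_{j=0,1}\pi_je^{-\lambda\ell(j,d)}\le1-\lambda R+2\lambda^2\Lambda^{-1/2},\qquad\lambda>0 .$$
The right side does not depend on $d$. Its mean under $(P_0+P_1)/2$ is at most $1-\lambda\Psi(\frac14)+C\lambda^2$.

Given the data and the decision, the $\omega_i$ are independent with the above posteriors. The data in different blocks are also independent. Multiplying the bounds, with $\lambda=t/\sqrt k$, proves (6.3).

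In $\bar{\mathcal K}$ use the rule $d_i=1/\Lambda_i$, where $\Lambda_i$ is $\Lambda$ evaluated on block $i$. The losses are i.i.d. with mean $\Psi(\frac34)$ and bounded variance. The resulting variable $\bar Q$ has mean $-\zeta_\varepsilon$ and variance at most $C$. Composing this rule with a nearly optimal kernel gives a rule in $\mathcal K$ for which
$$\|\mathcal L(Q)-\mathcal L(\bar Q)\|\le\delta(\mathcal K,\bar{\mathcal K})+o(1).$$

*Step 4: conclusion.* If $\beta<3/2$, then $\zeta_\varepsilon\to\infty$ by (6.2). Chebyshev's inequality gives $P(\bar Q\le-\zeta_\varepsilon/2)\to1$, whereas (6.3) gives $P(Q\le-\zeta_\varepsilon/2)\to0$. So $\delta(\mathcal K,\bar{\mathcal K})\to1$, and (6.1) gives the bound $1/2$.

If $\beta=3/2$, suppose that $\delta(\mathcal K,\bar{\mathcal K})\to0$ along a sequence. Along a subsequence, $\zeta_\varepsilon\to\zeta>0$, and both $\bar Q$ and $Q$ converge in law to a variable $Q_\infty$. The variance bound on $\bar Q$ gives $EQ_\infty=-\zeta$. Jensen's inequality, Fatou's lemma and (6.3) now imply $e^{t\zeta}\le e^{Ct^2}$ for all $t>0$. This is false for small $t$, and (6.1) completes the proof. □

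## 7. Asymptotic minimax risk for sup-norm loss

Let $\beta=1$. Replacing $G$ by its odd part and rescaling reduces (2.2) to Fuller's problem: minimize $\int_0^\infty G^2$ subject to $|G''|\le1$, $G(0)=0$ and $G'(0)=1$. This problem has a solution, which vanishes after a finite time (Zelikin and Borisov (1994), Chapter 2). Hence (2.2) is attained by a function $G_*$ supported in some interval $[-D,D]$, with $\|G_*\|_2=\|G_*''\|_\infty=1$.

By scaling, $|G'(0)|\le A\|G\|_2^{2/5}\|G''\|_\infty^{3/5}$. Apply this to $G_*\pm tG$ and let $t\downarrow0$. With the kernel $\chi=\frac25AG_*$ we obtain
$$\Big|G'(0)-\int\chi G\Big|\le\tfrac35A\,\|G''\|_\infty. \tag{7.1}$$
This also holds for $G$ given only on $[-D,D]$, since $G$ has a compactly supported extension respecting any given positive bound on $|G''|$.

**Proof of Theorem 4.** The loss is bounded, so Proposition 1 allows us to work in $\mathcal A^n$. Define $b$ by
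$$N^2\nu K^2b^5=\tfrac25\log(N^2\nu).$$
Then
$$N^2\nu K^2b^5\sim2\log(1/b),\qquad Kb\sim(K^3/10)^{1/5}\psi_{n,\varepsilon},\qquad kb\asymp L^{1/5}. \tag{7.2}$$
We must show that the minimax error is asymptotically $AKb$.

Put $\nu_f(x)=n(1-e^{-Nf(x)/n})$, with $\nu_f=Nf$ for $n=\infty$. Then $\nu\le\nu_f\le C\nu$. Let $b/L\le d\le b$, and let $x$ be at distance at least $2Dd$ from $0$ and $1$. Note that $nd\ge\nu d\ge N^c$. By Lemma 1, every subinterval $J$ of $[x-Dd,x+Dd]$ satisfies
$$E\,\#\{j:a_j\in J\}=\nu_f(x)|J|+O(\nu dN^{-c}). \tag{7.3}$$

*Lower bound.* Fix $\eta\in(0,1)$, and put $d=(1-\eta)b$ and $f_0\equiv m+b^{1/2}$. Choose $q\asymp1/b$ disjoint intervals $[x_i-Dd,x_i+Dd]$ in $[1/4,3/4]$. For $\omega\in\{-1,1\}^q$ set
$$f_\omega(a)=f_0+Kd\sum_i\omega_i\,G_*'\Big(\frac{a-x_i}d\Big).$$
These functions satisfy (C1) and (C2), and $\|\theta\|_*\le C\rho L^{2/5}$. By Lemma 5 we may use the experiment (4.2), which is a product over the $q$ intervals. In each interval, (7.2) and (7.3) give
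$$V:=E\sum_j\theta(a_j)^2\sim\nu N^2K^2d^5\sim2(1-\eta)^5\log q .$$

Let $\Lambda_\pm$ be the likelihood ratios of the two signs against $\theta=0$. Under $\theta=0$, their logarithms have mean $-(1+o(1))V/2$ and variance $O(V)$. By Chebyshev's inequality, the Bayes error for one sign is
$$\tfrac12E_0\min(\Lambda_+,\Lambda_-)\ge q^{-(1-\eta)^5+o(1)}.$$
Under the uniform prior, the probability of recovering all $q$ signs therefore tends to zero for every rule. An estimator with sup-norm error below $AKd$ recovers all of them. Letting $\eta\downarrow0$ gives the lower bound.

*Upper bound.* Let $\hat f$ be the pilot from Lemma 5. Work on the event $f\in\mathcal F(\hat f)$, with $f_0=\hat f$. For $x,d$ as in (7.3), write $\chi_{x,d}(a)=\chi((a-x)/d)$ and define
$$\check f(x)=\frac1{Nd^2}\Big[\int\chi_{x,d}\,u_{\hat f}+\frac1{\nu_{\hat f}(x)}\sum_j\chi_{x,d}(a_j)\big(e^{s_j-v_{\hat f}(a_j)}-1\big)\Big].$$
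By Lemma 1 and (4.1),
$$e^{s_j-v_{\hat f}(a_j)}-1=(E_j-1)+E_j\theta(a_j)+E_j\,O(rN^{-c}),\qquad \frac{\nu_{\hat f}(x)}{\nu_f(x)}=1+O(N^{-c}).$$

By the exponential maximal inequality, (7.3) also holds for $\sum_{a_j\in J}E_j$, after decreasing $c$. With probability tending to one it does so simultaneously for all $J$ and for any $N$ prescribed pairs $(x,d)$. The function $\chi_{x,d}\theta$ has supremum and variation at most $CrL$. Integration by parts thus gives
$$\frac1{\nu_{\hat f}(x)}\sum_j\chi_{x,d}(a_j)E_j\theta(a_j)=\int\chi_{x,d}\,\theta+O(drLN^{-c}).$$
This estimate is pathwise, so the dependence of $\theta$ on the data does no harm.

We have $r/(Nd)\le CL^3b$, so all these remainders contribute $o(b)$ to $\check f(x)$. Apply (7.1) to $G(t)=u_f(x+td)/(Nd)$. We obtain
$$|\check f(x)-f(x)|\le\tfrac35AKd+(1+o(1))|U(x)|+o(b), \tag{7.4}$$
where
$$U(x)=\frac1{Nd^2\nu_f(x)}\sum_j\chi_{x,d}(a_j)(E_j-1).$$

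For $t\to0$, the logarithm of the moment generating function of the last sum is at most $(1+o(1))\,t^2\nu_f(x)\,d\,\|\chi\|_2^2/2$. Since $\nu d\ge N^c$, Chernoff's bound applies for deviations of $O(\sqrt L)$ standard deviations. Over any $q\le N$ points, with $q\to\infty$, it gives
$$\max|U|\le(1+o_P(1))\,\tfrac25A\Big(\frac{2\log q}{N^2\nu d^3}\Big)^{1/2}. \tag{7.5}$$

Take a grid of mesh $b/L$. At grid points at distance at least $2Db$ from the endpoints, use $d=b$. By (7.2), (7.4) and (7.5), the error there is at most $(1+o_P(1))AKb$.

At the remaining grid points use $d=bL^{-1/10}$, omitting those within $2Dd$ of an endpoint. There are $O(L)$ such points. The bias is $o(b)$, and (7.5) is $O_P(bL^{-7/20}\sqrt{\log L})=o_P(b)$.

Extend $\check f$ to $[0,1]$ by its value at the nearest grid point used. Since $f$ is Lipschitz, this adds an error $o(b)$. Thus $\|\check f-f\|_\infty\le(1+o_P(1))AKb$ uniformly over $\mathcal F$, which proves the theorem. □
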